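\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,enumerate,geometry,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\By}{{\boldsymbol{y}}}
\newcommand{\Bx}{{\boldsymbol{x}}}
\newcommand{\Be}{{\boldsymbol{e}}}
\newcommand{\Bn}{{\boldsymbol{n}}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\bbN}{\mathbb{N}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sinc}{sinc}

\title{Exact logarithmic rates for polynomial and reflection-invariant surrogates of point values across a stochastic interface}
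\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the value of the solution to an elliptic or a Helmholtz transmission problem at a point that is crossed by a stochastic interface. The interface is a circle perturbed by $d$ Fourier modes with independent, uniformly distributed amplitudes of size $k^{-p}$, $p>2$, and the source term is analytic. Deep networks have been proposed for this quantity because classical surrogates perform poorly on it. We determine how poorly. If the jump of the derivative across the interface does not vanish, and $d/\log n\to\infty$, the $L^2$-error of the best $n$-term Legendre approximation is asymptotic to $C(\log n)^{-3p/2}$. The constant is explicit and involves an integral of Shannon entropies. The same law, with other explicit constants, holds for the best $n$ ANOVA terms and for the best random $n$-dimensional space whose distribution is invariant under coordinate reflections. The last result bounds from below the error of symmetric kernel methods with random nodes, and of networks linearized at a symmetric initialization. A lower bound of the same order holds for stable sums of real separable functions, including multi-element polynomial chaos. All these surrogates need $\exp(c\,\eps^{-2/(3p)})$ terms for accuracy $\eps$ in high dimension, whereas ReLU networks with $\eps^{-O(1)}$ weights attain it. For Helmholtz problems in which only the wavenumber jumps, the exponent $3p/2$ becomes $5p/2$.
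\end{abstract}

\section{Introduction}

When the shape of an inclusion is uncertain, it is usually described by a long vector $\By\in[-1,1]^d$ of coefficients of decreasing importance, and one looks for a cheap approximation of the map from $\By$ to a quantity of interest (QoI). After a pullback to a fixed geometry, the solution of a transmission problem is holomorphic in $\By$ \cite{HPS,HSSS}. Sparse polynomials then converge at algebraic rates that do not depend on $d$ \cite{CCS,CD}. A sensor, however, sits at a fixed point of the physical domain. If the interface can sweep over it, its reading has a kink along a hyperplane of the parameter space.

Scarabosio \cite{Sca} proposed deep ReLU networks for this QoI. She proved that, for piecewise H\"older smoothness $s$, accuracy $\eps$ is reached with $c(d,s)\,\eps^{-2(d-1)/s}$ weights, and she observed errors that hardly depend on $d$. Her motivation is that high-order methods converge slowly (see also \cite{ScaML}), and that adaptive sparse grids \cite{MZ} and Voronoi surrogates \cite{Rushdi} become impractical for large $d$. No lower bound is given there. This leaves open how large the advantage of networks is, and whether simpler models, such as networks whose hidden layers are not trained, share it. Since the coefficients decay quickly and there is only one kink, one might expect classical methods to retain some algebraic rate. We show that they retain none, and we compute what replaces it.

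For holomorphic maps, the standard expression rates for networks are obtained by emulating polynomials \cite{SZ}; see \cite{HS} for shape-to-solution maps on the reference domain. Whether networks offer more than sparse polynomials for parametric equations, in particular with sharp transitions, is discussed in \cite[Sect.~9.2]{ABDM}. For affine diffusion problems, sparse and low-rank expansions are compared in \cite{BCD}, where the rates are algebraic. Algebraic rates are also known for collocation applied to wave problems with limited parametric smoothness in a fixed dimension \cite{MNT}. For a kink in infinitely many Gaussian variables, each ANOVA term can be smooth \cite{GKS}; our concern is how many terms are needed.

Rates slower than algebraic are known in the worst case over large classes. Adcock, Griebel and Maier \cite{AGM} characterize the Hermite approximation error for the class of all Lipschitz operators, and \cite{KLM} gives logarithmic lower bounds on the sampling error for Lipschitz and $C^k$ operators. Such bounds say nothing about a particular QoI, for which the index set can be tailored. The closest result for a particular function is due to Yehudai and Shamir \cite{YS}, see also \cite{KMS}: random features need exponentially many terms, or exponentially large coefficients, to approximate a single ReLU neuron with isotropic Gaussian input. There the weights of the neuron grow with the dimension. We are not aware of a sharp rate, or of any bound that excludes all algebraic rates, for the QoI of \cite{Sca}.

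The main contributions of this work, all in the $L^2$-norm and under Assumption \ref{ass:main}, are the following. Here $m\in\{1,2\}$ is the order of the derivative that jumps, the jump is assumed not to vanish, and $d$ is large compared with $\log n$.
\begin{enumerate}[(1)]
\item The best $n$-term Legendre and ANOVA errors are asymptotic to explicit multiples of $(\log n)^{-(m+1/2)p}$ (Theorem \ref{thm:exact}).
\item This order cannot be improved by sums of real separable functions whose norms add up to at most $n$, however they are adapted to the QoI. This gives a curse of dimensionality for every $p>2$ (Theorem \ref{thm:atoms}).
\item We find the exact asymptotics for the best reflection-invariant random space. They bound from below the error of networks that are linearized at a symmetric initialization (Theorem \ref{thm:random} and Corollary \ref{cor:lazy}).
\end{enumerate}
A routine construction gives unrestricted ReLU networks an algebraic rate (Proposition \ref{prop:relu}), so the gap is exponential.

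The proofs decompose the kink into plane waves in the parameter space, and show that the number of terms needed for one plane wave has a sharp threshold given by an entropy. Several ingredients are known. Counting terms of a product distribution by its entropy is Shannon's equipartition principle, and a probabilistic count of this type is used for tensor product random fields in \cite{LT}. Relating a ReLU to oscillatory ridge functions is the idea of \cite{YS}. The averaging argument in Theorem \ref{thm:random} is a variant of the dimension bounds in \cite{Barron,KMS,Hsu}. That complex multiplication yields tensors far from all real rank-one tensors is known in multilinear algebra \cite{LNST}.

Section \ref{sec:model} describes the model problems and the structure of the QoI. Section \ref{sec:waves} introduces the approximation spaces and analyzes plane waves. The rates are proved and discussed in Section \ref{sec:rates}.

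\section{Point values across a stochastic interface}\label{sec:model}

We fix the setting in Subsection \ref{ssec:setting} and measure the strength of the kink in Subsection \ref{ssec:kink}. Subsection \ref{ssec:structure} collects all that we need from the differential equations.

\subsection{Interface and model problems}\label{ssec:setting}

For $2\le d\le\infty$, let $\cP_d=[-1,1]^d$ carry the uniform probability measure $\mu_d$. By padding with zeros we regard $\cP_d$ as a subset of $\cP_\infty$, which is compact in the product topology. Norms and inner products without subscript are those of $L^2(\mu_d)$. The constants $c,C>0$ may depend on the data of the problem, but never on $d$ or $\By$.

As in the experiments of \cite{Sca}, the interface $\Gamma(\By)$ has the polar radius
\[
r(\By;\varphi)=r_0+\zeta_\By(\varphi),\qquad \zeta_\By=\sum_{j\ge1}b_jy_j\psi_j,\qquad b_{2k-1}=b_{2k}=\beta k^{-p},
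\]
with constants $r_0,\beta>0$, $\psi_{2k-1}(\varphi)=\sin k\varphi$ and $\psi_{2k}(\varphi)=\cos k\varphi$. The coefficients $(\alpha,\kappa)$ take the positive values $(\alpha_i,\kappa_i)$ inside $\Gamma(\By)$ and $(1,\kappa_o)$ outside. The function $u=u(\By;\cdot)$ is the weak solution of one of two problems.

\medskip
\textbf{Elliptic problem}: $-\nabla\cdot(\alpha\nabla u)=f$ in $D=(-1,1)^2$, with $u\in H^1_0(D)$, real $f\in L^2(D)$ and $\alpha_i\neq1$.

\medskip
\textbf{Helmholtz problem}: $-\nabla\cdot(\alpha\nabla u)-\kappa^2u=0$ in $\bbR^2$, where $u$ minus an incident plane wave satisfies the Sommerfeld condition. We pose it in $H^1(D)$, for a disc $D$, by means of the Dirichlet-to-Neumann map.

\medskip
We set $m=1$ if $\alpha_i\ne1$, and $m=2$ for the Helmholtz problem with $\alpha_i=1$. The evaluation point is $\Bx_0=(r_0+t_0)\Be$, where $\Be=(\cos\varphi_0,\sin\varphi_0)$. Its signed radial distance from the interface is
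\[
\tau(\By)=t_0-\sum_{j\ge1}a_jy_j,\qquad a_j=b_j\psi_j(\varphi_0).
\]

\begin{assumption}\label{ass:main}
We have $p>2$ and $|t_0|<\sum_j|a_j|$. There is a disc $B_R$ centered at the origin, with $\overline{B_R}\subset D$, such that $\bar b:=\sum_jb_j<\min\{r_0,R-r_0\}$. In the elliptic problem, $f$ is real analytic near $\overline{B_R}$. The QoI is
\[
q(\By)=F(u(\By;\Bx_0)),\qquad F:\mathbb C\cong\bbR^2\to\bbR\ \text{ of class }C^\infty .
\]
\end{assumption}

This assumption is in force throughout. The range $p>2$ is the one in which \cite{Sca} obtains regularity bounds independent of $d$. The choice of $F$ covers the point value, its real and imaginary parts, and the intensity $|u|^2$. It also covers the amplitude $|u|$, provided that $u(\By;\Bx_0)\neq0$ for all $\By\in\cP_\infty$. Indeed, $u(\cdot;\Bx_0)$ is continuous by Proposition \ref{prop:structure}, and so it is then bounded away from zero.

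\subsection{The hyperplane of non-smoothness}\label{ssec:kink}

Fix $j_0\in\{1,2\}$ with $a_{j_0}\ne0$. For $\By\in\cP_\infty$, let $\By^{t,d}$ be obtained by setting the coordinates beyond $d$ to zero and then changing coordinate $j_0$ so that $\tau=t$. For a bounded Borel function $\Xi$ on $\cP_\infty$, put
\[
\mathfrak p_d(\Xi,t)=\frac1{2|a_{j_0}|}\int_{\{|y^{t,d}_{j_0}|\le1\}}\Xi(\By^{t,d})\dd\mu_\infty(\By),
\qquad \int\Xi\dd\mu_\Gamma:=\mathfrak p_\infty(\Xi,0).
\]
This defines a finite measure $\mu_\Gamma$ on the hyperplane $\{\tau=0\}$, formally $\mu_\Gamma=\delta_0(\tau)\mu_\infty$.

\begin{lemma}\label{lem:conc}
Let $h\in L^1(\bbR)$ and $\Xi\in C(\cP_\infty)$. Then $\Omega\int|h(\Omega\tau)|\dd\mu_d\le C\|h\|_{L^1}$ for all $\Omega>0$, and
\[
\Omega\int\Xi\,h(\Omega\tau)\dd\mu_d\longrightarrow\int\Xi\dd\mu_\Gamma\int_\bbR h\qquad\text{as }\Omega,d\to\infty .
\]
\end{lemma}

\begin{proof}
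Substituting $\tau$ for $y_{j_0}$ turns the left-hand side into $\int h(s)\,\mathfrak p_d(\Xi,s/\Omega)\dd s$, and $|\mathfrak p_d|\le C\|\Xi\|_\infty$. This gives the bound. As $t\to0$ and $d\to\infty$, we have $\By^{t,d}\to\By^{0,\infty}$. The variable $y^{0,\infty}_{j_0}$ has no atoms, because $a_3$ or $a_4$ is nonzero. Dominated convergence gives first $\mathfrak p_d(\Xi,t)\to\mathfrak p_\infty(\Xi,0)$ and then the limit.
\end{proof}

Let $J(\By)$ be the jump at $t=0$, outside minus inside, of $\partial_t^mF\big(u(\By;(r(\By;\varphi_0)+t)\Be)\big)$. We show below that it exists and is continuous on $\cP_\infty$. The strength of the kink is
\[
\cJ:=\|J\|_{L^2(\mu_\Gamma)} .
\]

\begin{remark}\label{rem:J}
Let $\Bn$ be the outer normal and $u^-$ the interior solution. The transmission conditions give
\[
J=(\alpha_i-1)(\Bn\cdot\Be)\,DF(u)[\partial_\Bn u^-]\quad(m=1),\qquad
J=(\kappa_i^2-\kappa_o^2)(\Bn\cdot\Be)^2\,DF(u)[u]\quad(m=2),
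\]
evaluated at the interface point with angle $\varphi_0$. If $t_0=0$, every neighborhood of $\By=0$ has positive $\mu_\Gamma$-measure. Hence $J(0)\ne0$, a condition on the nominal solution alone, implies $\cJ>0$. For a nonvanishing amplitude with $m=2$ and $\kappa_i\ne\kappa_o$, this condition always holds.

For the elliptic point value it holds at all but finitely many points of the nominal circle, as soon as $\int_{B_{r_0}}f\neq0$. This includes the source term used in \cite{Sca}. Indeed, $\partial_\Bn u^-$ then has nonzero mean, and it is analytic on the circle. To see the latter, subtract analytic particular solutions to obtain harmonic functions $v^\pm$ on the two sides, and let $\tilde v$ be the reflection of $v^+$ in the circle. Then $v^--\tilde v$ has analytic Dirichlet data and $\alpha_iv^-+\tilde v$ has analytic Neumann data, so $v^-$ is analytic up to the circle.
\end{remark}

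\subsection{Structure of the parameter dependence}\label{ssec:structure}

A set $\Lambda$ of finitely supported multi-indices is \emph{lower} if $\nu\in\Lambda$ and $\nu'\le\nu$ imply $\nu'\in\Lambda$. We use two published results.

\begin{enumerate}[(R1)]
\item \emph{Holomorphic maps} (\cite{CCS}, \cite[Sect.~3]{CD}). Let $X,Y$ be complex Banach spaces and let $z_j\in X$ satisfy $(\|z_j\|_X)_j\in\ell^s$ for some $s<1$. Let $U$ be a bounded holomorphic $Y$-valued map on a neighborhood of $\{\sum_jy_jz_j:\By\in\cP_\infty\}$. Then, for every $N$, the map $\By\mapsto U(\sum_jy_jz_j)$ is uniformly within $CN^{1-1/s}$ of a $Y$-valued polynomial with exponents in a lower set of at most $N$ elements.
\item \emph{Piecewise Schauder estimate} (\cite[Thm.~1.1]{LN}, see also \cite{LV}). Let $v\in H^1$ solve $\nabla\cdot(\alpha\nabla v)=h+\nabla\cdot\boldsymbol g$ in a disc containing a closed $C^{1,\gamma_0}$ interface, with $\alpha$ a positive constant on either side. For small $\gamma>0$, the $C^{1,\gamma}$-norm of $v$ on either side, up to the interface and within a smaller disc, is bounded by $C(\|v\|_{L^2}+\|h\|_{L^\infty}+\|\boldsymbol g\|_{\gamma})$. Here $\|\cdot\|_\gamma$ is the piecewise $C^{0,\gamma}$-norm, and $C$ depends on the interface only through its $C^{1,\gamma_0}$ character.
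\end{enumerate}

\begin{proposition}\label{prop:structure}
There are $\gamma\in(0,\frac12)$, a compact interval $I$ and a continuous function $G:\cP_\infty\times\bbR\to\bbR$, vanishing for $t\notin I$, such that $q(\By)=G(\By,\tau(\By))$ and:
\begin{enumerate}[(i)]
\item as distributions, $\partial_t^{m+1}G(\By,\cdot)=J(\By)\delta_0+g(\By,\cdot)$, where $|g(\By,t)|\le C|t|^{\gamma-1}$;
\item for every $\delta>0$ and all small $\eps$, there is $G_\eps(\By,t)=\sum_{\nu\in\Lambda}c_\nu(t)\By^\nu$ with $|G-G_\eps|\le C\eps$, where $\Lambda$ is lower, $\log|\Lambda|\le\eps^{-\delta}$, and the $c_\nu$ are continuous and supported in $I$;
\item $J$ is continuous on $\cP_\infty$.
\end{enumerate}
\end{proposition}

\begin{proof}
\emph{Step 1: definition of $G$.} Choose $b'$ with $\bar b<b'<\min\{r_0,R-r_0\}$. Choose $\chi\in C_c^\infty((0,R))$ equal to $1$ near $r_0$ and with $b'\|\chi'\|_\infty<1$. For $|s|\le b'$, the map $\rho\mapsto\rho+\chi(\rho)s$ is an increasing diffeomorphism of $(0,R)$. In polar coordinates, let $\Phi(\By;\rho,\varphi)=(\rho+\chi(\rho)\zeta_\By(\varphi),\varphi)$, and let $\hat u=u\circ\Phi$.

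For $t\in I:=[t_0-b',t_0+b']$, define $\hat\rho(t)\in(0,R)$ by $\hat\rho+\chi(\hat\rho)(t_0-t)=r_0+t_0$. This function is smooth, equals $r_0+t$ near $t=0$, and takes the value $r_0$ only at $t=0$. The curve $X(\By,t)=\Phi(\By;\hat\rho(t)\Be)$ therefore has uniformly bounded $t$-derivatives of each order, and equals $(r(\By;\varphi_0)+t)\Be$ for small $|t|$. Moreover,
\[
X(\By,\tau(\By))=\Bx_0,\qquad \dist(X(\By,t),\Gamma(\By))\ge c|t|,
\]
where the inequality uses that the radii are uniformly Lipschitz and bounded below. Take a smooth $\eta$ supported in the interior of $I$ and equal to $1$ on $[t_0-\bar b,t_0+\bar b]$. We set
\[
w(\By,t)=u(\By;X(\By,t))=\hat u(\By;\hat\rho(t)\Be),\qquad G(\By,t)=\eta(t)F(w(\By,t)).
\]

\emph{Step 2: holomorphy.} The coefficients of the pulled-back problem are rational in $\zeta$ and $\zeta'$, with denominators bounded away from zero, and $f$ is analytic where $\Phi$ moves points. So the operator and the right-hand side are holomorphic in $\zeta$ near the compact set $\{\zeta_\By:\By\in\cP_\infty\}$ in the complex space $C^1_{per}$. On this set the operator is invertible, by the Lax--Milgram lemma in the elliptic case, and by the Fredholm alternative and uniqueness in the Helmholtz case \cite{MS}. By compactness, $\zeta\mapsto\hat u\in H^1(D)$ is bounded and holomorphic on a neighborhood of the set. Since $\|b_j\psi_j\|_{C^1}\le Cj^{1-p}$ and $p>2$, (R1) applies to $\hat u$.

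\emph{Step 3: proof of (i).} The radii are bounded in $C^{1,\gamma_0}$ for $0<\gamma_0<\min\{1,p-2\}$, and $u$ is bounded in $H^1(D)$ by Step 2. Hence $u$ is uniformly bounded near $\overline{B_R}$ \cite[Thm.~8.17]{GT}, and (R2) applies to $u$ with $h=-f$ or $h=-\kappa^2u$. If $m=2$, then $\Delta u$ is bounded, so that $u\in C^1\cap H^2_{loc}$. In this case (R2) also applies to $\partial_ku$, which solves $\Delta\partial_ku=-\partial_k(\kappa^2u)$. In both cases $u$ is of class $C^{m-1}$ and piecewise $C^{m,\gamma}$ near $\overline{B_R}$, uniformly in $\By$, and we may take $\gamma<\frac12$.

Let $v=u$ if $m=1$ and $v=\partial_ku$ if $m=2$. On either side, $\Delta v$ is bounded in $C^{0,\gamma}$. Let $\Bx\in B_R$ have distance $\varrho>0$ from $\Gamma(\By)$. On the disc of radius $c\varrho$ about $\Bx$, the function $v$ differs from its affine Taylor polynomial by $O(\varrho^{1+\gamma})$. The interior Schauder estimate \cite[Thm.~4.6]{GT}, applied to the difference, gives $|D^2v(\Bx)|\le C\varrho^{\gamma-1}$. By Step 1 and the chain rule, $G(\By,\cdot)$ is of class $C^{m-1}$, its $m$-th derivative is continuous except for the jump $J(\By)$ at $0$, and $|\partial_t^{m+1}G|\le C|t|^{\gamma-1}$ for $t\neq0$. This is (i).

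\emph{Step 4: proof of (ii).} The trace on the segment $\{\rho\Be:0\le\rho\le R\}$ is bounded from $H^1(D)$ to $L^2$, and $\hat u$ is uniformly Lipschitz on this segment by Step 3. Average the polynomial given by (R1) over $\rho\in[\hat\rho(t),\hat\rho(t)+\eps]$. The result $w_\eps(\By,t)$ is continuous in $t$ and differs from $w$ by at most $C\eps+C\eps^{-1/2}N^{1-1/s}$. Taking for $N$ a suitable power of $1/\eps$, we obtain
\begin{equation}\label{eq:weps}
|w-w_\eps|\le C\eps,\qquad w_\eps(\cdot,t)\text{ has exponents in a lower set }\Lambda_0,\quad|\Lambda_0|\le\eps^{-C},
\end{equation}
with $\Lambda_0$ independent of $t$. By Jackson's theorem, for small $\eps$ there is a polynomial $F_\eps$ in two real variables, of total degree $k\le\eps^{-\delta/2}$, which is within $\eps$ of $F$ on a fixed square containing all values of $w$ and $w_\eps$. Put $G_\eps=\eta F_\eps(w_\eps)$. Its exponents lie in the $k$-fold sum $\Lambda_0+\dots+\Lambda_0$, which is lower and has at most $|\Lambda_0|^k$ elements. This proves (ii), and also the continuity of $G$.

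\emph{Step 5: proof of (iii).} Let $\xi\in C_c^\infty(\bbR)$ with $\xi(0)=1$. By (i), $J(\By)$ differs from the continuous function $(-1)^{m+1}\int G(\By,t)\,\partial_t^{m+1}[\xi(t/s)]\dd t$ by at most $Cs^\gamma$. Let $s\to0$.
\end{proof}

\section{Plane waves in the parameter space}\label{sec:waves}

After introducing notation in Subsection \ref{ssec:notation}, we determine in Subsection \ref{ssec:entropy} how many terms are needed for the plane wave $E_\omega(\By)=e^{\ii\omega\tau(\By)}$. In Subsection \ref{ssec:split} we apply this to the low and the high frequencies of $q$.

\subsection{Preliminaries and notation}\label{ssec:notation}

Let $L_k$ be the Legendre polynomials, orthonormal for $\frac12\mathrm dz$ on $[-1,1]$, and let $L_\lambda(\By)=\prod_jL_{\lambda_j}(y_j)$ for finitely supported $\lambda\in\bbN_0^d$. We group them in three ways, according to the labels
\[
\iota^{\rm Leg}(k)=k,\qquad \iota^{\rm an}(k)=\min\{k,1\},\qquad \iota^{\rm par}(k)=k\bmod2 .
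\]

\begin{definition}
For $\ast\in\{\mathrm{Leg},\mathrm{an},\mathrm{par}\}$, the \emph{block} $H^\ast_\nu$ is the closed span of the $L_\lambda$ with $\iota^\ast(\lambda_j)=\nu_j$ for all $j$. For a set $S$ of block indices, $P_S$ is the orthogonal projection onto $H_S=\bigoplus_{\nu\in S}H^\ast_\nu$, and
\[
\sigma_n^\ast(q;d)=\inf_{|S|\le n}\|q-P_Sq\| .
\]
A function is \emph{separable} if it is a finite product $\prod_jv_j(y_j)$ of \emph{real} univariate $L^2$-functions.
\end{definition}

Thus $\sigma_n^{\rm Leg}$ is the best $n$-term Legendre error, and $\sigma_n^{\rm an}$ is the error left by the $n$ largest ANOVA terms. The block $H^{\rm par}_\nu$ consists of all functions that are odd in the variables with $\nu_j=1$ and even in the others. We omit $\ast$ when an argument applies to all three cases, and we complexify the blocks when needed.

A monomial $\By^\nu$ maps a block into a sum of at most $\prod_j(\nu_j+1)$ blocks. For Legendre blocks this follows from the three-term recurrence. In the other two cases, only the labels with $\nu_j>0$ can change, and each takes two values. If $\nu$ belongs to a lower set $\Lambda$, this product is at most $|\Lambda|$. So for each $S$ there is a set $S'$ such that
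\begin{equation}\label{eq:mult}
|S'|\le|\Lambda|^2|S|,\qquad QH_S\subset H_{S'}\quad\text{for all polynomials $Q$ with exponents in }\Lambda .
\end{equation}

The energy of $z\mapsto e^{\ii tz}$ is distributed over the labels with the probabilities
\[
\varpi_l(t)=\sum_{\iota(k)=l}\Big|\frac12\int_{-1}^1e^{\ii tz}L_k(z)\dd z\Big|^2 .
\]
With the spherical Bessel functions $\mathrm j_k$ and $\sinc t=\sin t/t$, these are
\[
\varpi_k^{\rm Leg}=(2k+1)\mathrm j_k(t)^2,\qquad
\varpi^{\rm an}=(\sinc^2t,\,1-\sinc^2t),\qquad
\varpi^{\rm par}=\Big(\frac{1+\sinc2t}2,\frac{1-\sinc2t}2\Big).
\]
Let $\cE_s(t)=\frac1{1-s}\log\sum_l\varpi_l(t)^s$ be the R\'enyi entropy and $\cE_1=-\sum_l\varpi_l\log\varpi_l$ the Shannon entropy. Both are even in $t$. We define
\begin{equation}\label{eq:A}
A_s^\ast=\beta^{1/p}M\int_0^\infty\cE^\ast_s(x^{-p})\dd x,\qquad
M=\lim_{K\to\infty}\frac1K\sum_{k\le K}\big(|\sin k\varphi_0|^{1/p}+|\cos k\varphi_0|^{1/p}\big),
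\end{equation}
and $A^\ast=A_1^\ast$. The limit $M\in[1,2]$ exists, since $(k\varphi_0)_k$ is equidistributed with respect to the Haar measure $\mathfrak h$ of the closed subgroup of $\bbR/2\pi\mathbb Z$ that it generates.

We say that a statement holds \emph{eventually} if there is $C$ such that it holds whenever $\Omega\ge C$ and $C\Omega^{1/p}\le d\le\infty$. In this section, limits in $\Omega$ are taken as $\Omega\to\infty$ and $d/\Omega^{1/p}\to\infty$.

\subsection{The entropy threshold}\label{ssec:entropy}

\begin{lemma}\label{lem:entropy}
For $s\ge\frac34$ we have $0<A_s<\infty$, and $A_s\to A$ as $s\to1$. For $s\ge\frac34$, $s\neq1$, the sum $\Sigma_s(\omega)=\sum_{j\le d}\cE_s(\omega a_j)$ is locally bounded in $\omega$, uniformly in $d$, and $\Omega^{-1/p}\Sigma_s(\Omega)\to A_s$.
\end{lemma}

\begin{proof}
The Legendre differential equation gives
\[
\sum_kk(k+1)\varpi_k^{\rm Leg}(t)=\frac12\int_{-1}^1(1-z^2)t^2\dd z=\frac23t^2,
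\]
so that $\varpi^{\rm Leg}_k(t)\le t^2/k^2$ for $k\ge1$. By subadditivity of $x^{3/4}$, we have $\sum_l\varpi_l^{3/4}\le1+3|t|^{3/2}$ in all three cases. R\'enyi entropies are nonincreasing in $s$, and hence
\begin{equation}\label{eq:major}
0\le\cE_s(t)\le4\log(1+3|t|^{3/2}),\qquad s\ge\tfrac34 .
\end{equation}
This gives the local boundedness of $\Sigma_s$. The bound on $\varpi_k^{\rm Leg}$ also shows that $\cE_s$ is continuous in $t$ and tends to $\cE_1$ as $s\to1$. At $t=x^{-p}$, the majorant in \eqref{eq:major} is decreasing and integrable in $x\in(0,\infty)$. So $A_s<\infty$, and $A_s\to A$ by dominated convergence. Moreover $A_s>0$, because $0<\varpi_0(t)<1$ for small $t\ne0$.

Put $K=(\beta\Omega)^{1/p}$ and $\Psi(x,\varphi)=\cE_s(x^{-p}\sin\varphi)+\cE_s(x^{-p}\cos\varphi)$. The indices $2k-1$ and $2k$ contribute $\Psi(k/K,k\varphi_0)$ to $\Sigma_s(\Omega)$. By \eqref{eq:major}, the terms with $k/K\notin[1/T,T]$ contribute an arbitrarily small multiple of $K$ if $T$ is large. For fixed $T$, all other terms are eventually present. Split $[1/T,T]$ into short intervals, freeze $x$ on each by uniform continuity, and use equidistribution. This gives
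\[
\frac{\Sigma_s(\Omega)}K\longrightarrow\int\!\!\int_0^\infty\Psi(x,\varphi)\dd x\dd\mathfrak h(\varphi).
\]
The claim follows from $\int_0^\infty\cE_s(ax^{-p})\dd x=|a|^{1/p}\int_0^\infty\cE_s(x^{-p})\dd x$.
\end{proof}

\begin{proposition}\label{prop:threshold}
Fix $\Theta>1$. In each of the following statements, $c>0$ is independent of $\Omega$, $\omega$ and $d$.
\begin{enumerate}[(i)]
\item Let $B>A$. Eventually, for each $|\omega|\le\Omega$ there is $S$ with $\log|S|\le B\Omega^{1/p}$ and $\|E_\omega-P_SE_\omega\|\le e^{-c\Omega^{1/p}}$.
\item Let $0<B<A$. Eventually, $\|P_SE_\omega\|\le e^{-c\Omega^{1/p}}$ whenever $\Omega\le|\omega|\le\Theta\Omega$ and $\log|S|\le B\Omega^{1/p}$.
\item Fix a monomial $\By^\nu$. Eventually, $|\langle\By^\nu E_\omega,v\rangle|\le e^{-c\Omega^{1/p}}\|v\|$ whenever $\Omega\le|\omega|\le\Theta\Omega$ and $v$ is separable.
\end{enumerate}
\end{proposition}

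\begin{proof}
Since $E_\omega$ is a product of univariate functions, its energy in the block $H_\nu$ is $\varpi_\nu=\prod_{j\le d}\varpi_{\nu_j}(\omega a_j)$. For $d=\infty$ the product converges, as $1-\varpi_0(t)\le t^2/3$. Therefore
\[
\Big(\sum_\nu\varpi_\nu^s\Big)^{1/s}\le\exp\Big(\frac{1-s}s\Sigma_s(\omega)\Big).
\]

For (i), choose $s\in(\frac34,1)$ with $A_s<B$. Let $S$ index the $N=\lfloor e^{B\Omega^{1/p}}\rfloor$ largest energies, or all of them if there are fewer. Stechkin's inequality gives
\[
\|E_\omega-P_SE_\omega\|^2\le N^{1-1/s}\Big(\sum_\nu\varpi_\nu^s\Big)^{1/s}\le\exp\Big(\frac{1-s}s\big(\Sigma_s(\omega)-\log N\big)\Big).
\]
The sum $\Sigma_s$ is largest for $d=\infty$. So Lemma \ref{lem:entropy} yields $\sup_{|\omega|\le\Omega}\Sigma_s(\omega)\le(A_s+o(1))\Omega^{1/p}$, and (i) follows.

For (ii), choose $s>1$ with $A_s>B$. By H\"older's inequality,
\[
\|P_SE_\omega\|^2\le\exp\Big(\frac{s-1}s\big(\log|S|-\Sigma_s(\omega)\big)\Big),
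\]
and $\Sigma_s(\omega)\ge(A_s-o(1))\Omega^{1/p}$ in the stated range.

For (iii), the functions $\cos tz$ and $\sin tz$ are orthogonal, with squared norms $\varpi_0^{\rm par}(t)$ and $\varpi_1^{\rm par}(t)$. For a real univariate $v_j$, Bessel's inequality gives
\[
|\langle e^{\ii tz},v_j\rangle|^2=\langle\cos tz,v_j\rangle^2+\langle\sin tz,v_j\rangle^2
\le\max_l\varpi_l^{\rm par}(t)\,\|v_j\|^2\le e^{-\cE_2^{\rm par}(t)/2}\|v_j\|^2 .
\]
We use this in the variables with $\nu_j=0$, and the Cauchy--Schwarz inequality in the finitely many others. Since $\cE_2^{\rm par}\le\log2$, we obtain $|\langle\By^\nu E_\omega,v\rangle|\le C_\nu e^{-\Sigma_2^{\rm par}(\omega)/4}\|v\|$. Lemma \ref{lem:entropy} concludes the proof.
\end{proof}

\subsection{Low and high frequencies of the point evaluation}\label{ssec:split}

We write $\hat h(\omega)=\int h(t)e^{-\ii\omega t}\dd t$, and $\hat G$ for the transform of $G$ in $t$. Let $\theta\in(0,1]$, and let $\vartheta$ be a smooth even cutoff with values in $[0,1]$, supported in $[-\theta,\theta]$ and equal to $1$ near $0$. We define $q_\Omega$ and $W$ by
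\[
q_\Omega(\By)=\frac1{2\pi}\int\vartheta(\omega/\Omega)\,\hat G(\By,\omega)E_\omega(\By)\dd\omega,\qquad
\hat W(\xi)=\frac{1-\vartheta(\xi)}{(\ii\xi)^{m+1}} .
\]
Both are real. Since $\hat W$ and $\hat W''$ are integrable, $|W(t)|\le C(1+|t|)^{-2}$. Let $W_0\in L^2(\bbR)$ be the real function with $\hat W_0(\xi)=(\ii\xi)^{-m-1}$ for $|\xi|>1$ and $\hat W_0=0$ otherwise. By Plancherel's theorem,
\begin{equation}\label{eq:W0}
\|W_0\|_{L^2(\bbR)}^2=\frac1{(2m+1)\pi}.
\end{equation}

\begin{lemma}\label{lem:high}
For $\Omega\ge1$,
\[
\big\|\Omega^{m+1/2}(q-q_\Omega)-\Omega^{1/2}J\,W(\Omega\tau)\big\|\le C\Omega^{-\gamma}.
\]
In particular, $\Omega^{m+1/2}\|q-q_\Omega\|\to\cJ\|W\|_{L^2(\bbR)}$.
\end{lemma}

\begin{proof}
The Fourier transform of $\Omega^{-m}W(\Omega\,\cdot)$ is $(1-\vartheta(\omega/\Omega))(\ii\omega)^{-m-1}$. Fourier inversion and Proposition \ref{prop:structure}(i) give
\[
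\Omega^m(q-q_\Omega)=J\,W(\Omega\tau)+\int g(\By,\tau-s)W(\Omega s)\dd s .
\]
The last integral is bounded in modulus by
\[
C\Omega^{-\gamma}\int|\Omega\tau-s|^{\gamma-1}(1+|s|)^{-2}\dd s\le C\Omega^{-\gamma}(1+\Omega|\tau|)^{\gamma-1},
\]
as one sees by treating the region $|s-\Omega\tau|<\Omega|\tau|/2$ separately. Since $\gamma<\frac12$, the function $(1+|t|)^{2\gamma-2}$ is integrable. Both claims now follow from Lemma \ref{lem:conc}, the second with $\Xi=J^2$.
\end{proof}

\begin{lemma}\label{lem:low}
Let $B>A\theta^{1/p}$. Eventually there is $S$ with $\log|S|\le B\Omega^{1/p}$ and $\|q_\Omega-P_Sq_\Omega\|\le C\Omega^{-3}$.
\end{lemma}

\begin{proof}
Fix $B'\in(A\theta^{1/p},B)$ and let $\eps=\Omega^{-4}$. Apply Proposition \ref{prop:threshold}(i), with $\theta\Omega$ in place of $\Omega$, at each of the $O(\Omega^5)$ points of an $\eps$-net of $[-\theta\Omega,\theta\Omega]$. Let $S_0$ be the union of the resulting sets. Since $\tau$ is bounded, $|E_\omega-E_{\omega'}|\le C|\omega-\omega'|$. So, eventually,
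\[
\log|S_0|\le B'\Omega^{1/p}+C\log\Omega,\qquad \|E_\omega-P_{S_0}E_\omega\|\le C\eps\quad\text{for }|\omega|\le\theta\Omega .
\]
Take $G_\eps$ and $\Lambda$ from Proposition \ref{prop:structure}(ii) with $\delta=1/(8p)$, so that $\log|\Lambda|\le\Omega^{1/(2p)}$. We have $|\hat G-\hat G_\eps|\le C\eps$ and $|\hat G_\eps|\le C$. Hence the function
\[
\frac1{2\pi}\int\vartheta(\omega/\Omega)\,\hat G_\eps(\cdot,\omega)\,P_{S_0}E_\omega\dd\omega
\]
is within $C\Omega\eps$ of $q_\Omega$. By \eqref{eq:mult} it lies in a space $H_S$ with $|S|\le|\Lambda|^2|S_0|$, and eventually $\log|S|\le B\Omega^{1/p}$.
\end{proof}

All our lower bounds come from one family of test functions. Let $Q$ be a real polynomial in finitely many variables, and let $V$ be real with $\hat V\in C_c^\infty(\{|\xi|>1\})$. We set
\begin{equation}\label{eq:phi}
\phi_\Omega=\Omega^{1/2}Q\,V(\Omega\tau)=\frac{\Omega^{1/2}}{2\pi}\int\hat V(\xi)\,QE_{\Omega\xi}\dd\xi .
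\end{equation}

\begin{lemma}\label{lem:test}
The functions $\phi_\Omega$ have the following properties.
\begin{enumerate}[(i)]
\item Let $0<B<A$. Eventually, $|\langle\phi_\Omega,v\rangle|\le e^{-c\Omega^{1/p}}\|v\|$ for all separable $v$, and for all $v\in H_S$ with $\log|S|\le B\Omega^{1/p}$.
\item $\|\phi_\Omega\|\to\|Q\|_{L^2(\mu_\Gamma)}\|V\|_{L^2(\bbR)}$.
\item $\Omega^{m+1/2}\langle q,\phi_\Omega\rangle\to\int JQ\dd\mu_\Gamma\int_\bbR W_0V$.
\end{enumerate}
\end{lemma}

\begin{proof}
For separable $v$, (i) follows from \eqref{eq:phi} and Proposition \ref{prop:threshold}(iii), applied to each monomial of $Q$. If $v\in H_S$, then $Qv\in H_{S'}$ with $|S'|\le C|S|$ by \eqref{eq:mult}. Thus $|\langle QE_\omega,v\rangle|\le C\|P_{S'}E_\omega\|\|v\|$, and we apply Proposition \ref{prop:threshold}(ii) with a slightly larger $B$. In both cases the factor $\Omega^{1/2}$ is absorbed by decreasing $c$. Claim (ii) is Lemma \ref{lem:conc}.

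For (iii), take a cutoff with $\theta=\frac12$, a number $B\in(2^{-1/p}A,A)$, and the set $S$ of Lemma \ref{lem:low}. The norms $\|q_\Omega\|$ are bounded by Lemma \ref{lem:high}, so (i) and (ii) give
\[
|\langle q_\Omega,\phi_\Omega\rangle|\le\|q_\Omega-P_Sq_\Omega\|\|\phi_\Omega\|+|\langle P_Sq_\Omega,\phi_\Omega\rangle|\le C\Omega^{-3}=o(\Omega^{-m-1/2}).
\]
By Lemmas \ref{lem:high} and \ref{lem:conc}, $\Omega^{m+1/2}\langle q-q_\Omega,\phi_\Omega\rangle\to\int JQ\dd\mu_\Gamma\int WV$. Finally, $\int WV=\int W_0V$, because $\hat W=\hat W_0$ on the support of $\hat V$.
\end{proof}

\section{Convergence rates of surrogates}\label{sec:rates}

We treat orthogonal expansions in Subsection \ref{ssec:exact}, adaptive tensor product methods in Subsection \ref{ssec:atoms}, and kernels and networks in Subsection \ref{ssec:random}. Subsection \ref{ssec:comments} relates the results to the observations in \cite{Sca}.

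\subsection{Exact asymptotics for best $n$-term approximation}\label{ssec:exact}

\begin{theorem}\label{thm:exact}
Let Assumption \ref{ass:main} hold, let $\ast\in\{\mathrm{Leg},\mathrm{an},\mathrm{par}\}$, and let $A^\ast$ be given by \eqref{eq:A}. As $n\to\infty$ and $d/\log n\to\infty$, the case $d=\infty$ included,
\[
(\log n)^{(m+1/2)p}\,\sigma_n^\ast(q;d)\longrightarrow\frac{\cJ}{\sqrt{(2m+1)\pi}}\,(A^\ast)^{(m+1/2)p}.
\]
\end{theorem}

\begin{proof}
For $B>0$ put $\Omega=(\log n/B)^p$. Then $|S|\le n$ means $\log|S|\le B\Omega^{1/p}$, and $d/\Omega^{1/p}\to\infty$.

Let $B>A$ and $\theta=1$. By Lemma \ref{lem:low}, $\sigma_n\le\|q-q_\Omega\|+C\Omega^{-3}$. Lemma \ref{lem:high} then gives
\[
\limsup\,(\log n)^{(m+1/2)p}\sigma_n\le B^{(m+1/2)p}\,\cJ\,\|W\|_{L^2(\bbR)} .
\]
Let $B\downarrow A$, and let $\vartheta$ increase to the indicator function of $(-1,1)$. Then $W\to W_0$ in $L^2(\bbR)$, and \eqref{eq:W0} gives the upper bound.

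For the lower bound we may assume $\cJ>0$. Let $0<B<A$. By Lemma \ref{lem:test}(i), eventually every $S$ with $|S|\le n$ satisfies
\[
|\langle q,\phi_\Omega\rangle|\le\|q-P_Sq\|\|\phi_\Omega\|+e^{-c\Omega^{1/p}}\|q\| .
\]
Parts (ii) and (iii) of the same lemma yield
\[
\liminf\,(\log n)^{(m+1/2)p}\sigma_n\ge B^{(m+1/2)p}\,\frac{|\int JQ\dd\mu_\Gamma|}{\|Q\|_{L^2(\mu_\Gamma)}}\,\frac{|\int W_0V|}{\|V\|_{L^2(\bbR)}} .
\]
Since $J$ is continuous, the Stone--Weierstrass theorem provides polynomials $Q$ tending uniformly to $J$. We also let $V\to W_0$ in $L^2(\bbR)$ and $B\uparrow A$. The right-hand side then tends to the claimed limit.
\end{proof}

\subsection{Adaptive tensor product surrogates}\label{ssec:atoms}

We call \emph{atom} any separable function, and any real element of a single block $H_\nu^\ast$ of one of the three kinds. In the next theorem the atoms may depend on $q$ in any way, and their number is not restricted.

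\begin{theorem}\label{thm:atoms}
Let Assumption \ref{ass:main} hold and let $\cJ>0$. There are $c,C>0$ such that, for all $n\ge2$ and $C\log n\le d\le\infty$, every finite sum $v=\sum_iv_i$ of atoms with $\sum_i\|v_i\|\le n$ satisfies
\[
\|q-v\|\ge c\,(\log n)^{-(m+1/2)p}.
\]
The same lower bound holds for $\sigma_n^\ast(q;d)$. In particular, for large finite $d$, an error below $c\,d^{-(m+1/2)p}$ requires $n\ge e^{cd}$.
\end{theorem}

\begin{proof}
Fix $Q$ and $V$ for which the limit in Lemma \ref{lem:test}(iii) is positive. Eventually we have $\langle q,\phi_\Omega\rangle\ge c_1\Omega^{-m-1/2}$, $\|\phi_\Omega\|\le C_1$ and $|\langle v,\phi_\Omega\rangle|\le ne^{-c_2\Omega^{1/p}}$. Take $\Omega=(C_2\log n)^p$ with $C_2\ge2/c_2$. If $C_2$ and then $C$ are large enough, these bounds apply for all $n\ge2$ and $d\ge C\log n$, and
\[
|\langle v,\phi_\Omega\rangle|\le e^{-c_2\Omega^{1/p}/2}\le\tfrac12c_1\Omega^{-m-1/2}.
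\]
Hence $C_1\|q-v\|\ge\frac12c_1\Omega^{-m-1/2}$, which is the first claim.

If $|S|\le n$, then $P_Sq$ is a sum of atoms whose norms add up to at most $\sqrt n\,\|q\|_\infty$. Replacing $n$ by a fixed power of $n$ only changes $c$ and $C$, and this gives the second claim. For the last one, take $n=\lfloor e^{d/C}\rfloor$ and decrease $c$.
\end{proof}

By Theorem \ref{thm:exact}, Legendre polynomials attain this order when $d/\log n\to\infty$. So the following methods can gain at most a constant factor over the best Legendre expansion.

\begin{corollary}\label{cor:adaptive}
Let Assumption \ref{ass:main} hold, let $\cJ>0$, $n\ge2$ and $d\ge C\log n$. The error is at least $c(\log n)^{-(m+1/2)p}$ for:
\begin{enumerate}[(i)]
\item every element of the span of $n$ mutually orthogonal separable functions. This covers real orthogonal tensor product wavelets, and multi-element polynomial chaos \cite{WK} with $n$ local Legendre functions in total, on any partition into axis-parallel boxes;
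\item the hierarchical piecewise linear interpolant of \cite{MZ}, on any set of $n$ nodes that contains all hierarchical ancestors of its nodes.
\end{enumerate}
\end{corollary}

\begin{proof}
In (i), the best approximation from the span has $\sum_i\|v_i\|\le\sqrt n\,\|q\|$. In (ii), the basis functions are separable and bounded by $1$, and the coarsest univariate one is constant. A node whose basis function has $k$ non-constant factors has a coefficient of modulus at most $2^k\|q\|_\infty$. It also has at least $2^k$ ancestors, itself included, so that $2^k\le n$. Hence $\sum_i\|v_i\|\le n^2\|q\|_\infty$. In both cases Theorem \ref{thm:atoms} applies, with a fixed power of $n$ in place of $n$.
\end{proof}

\subsection{Kernel methods and neural networks}\label{ssec:random}

Let $T_j$ be the operator on $L^2(\mu_d)$ that replaces $y_j$ by $-y_j$. A random subspace $\cV$, with measurable orthogonal projection $P_\cV$, is \emph{reflection-invariant} if $T_j\cV$ has the same distribution as $\cV$ for every $j$. This distribution may depend on $q$, and so it may weight the variables in any way.

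\begin{theorem}\label{thm:random}
Let Assumption \ref{ass:main} hold. For all $n$ and $d$,
\[
\min_\cV\ \mathbb E\,\dist(q,\cV)^2=\sigma_n^{\rm par}(q;d)^2,
\]
where the minimum is over the reflection-invariant random subspaces of dimension at most $n$. Thus the optimal root mean square error has the asymptotics of Theorem \ref{thm:exact} with $\ast=\mathrm{par}$, and for $\cJ>0$ it obeys the lower bound of Theorem \ref{thm:atoms}.
\end{theorem}

\begin{proof}
The operator $\Pi=\mathbb EP_\cV$ satisfies $0\le\Pi\le\mathrm{Id}$ and $\operatorname{tr}\Pi\le n$. It commutes with every $T_j$, and so it preserves their joint eigenspaces, which are the blocks $H_\nu^{\rm par}$. Let $q_\nu$ be the nonzero components of $q$ in these blocks, and put $s_\nu=\langle\Pi q_\nu,q_\nu\rangle/\|q_\nu\|^2$. Then $0\le s_\nu\le1$ and $\sum_\nu s_\nu\le n$. Therefore
\[
\mathbb E\,\dist(q,\cV)^2=\sum_\nu(1-s_\nu)\|q_\nu\|^2\ge\sigma_n^{\rm par}(q;d)^2 .
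\]
Equality holds for the span of the $n$ largest components, which is invariant under all $T_j$.
\end{proof}

\begin{corollary}\label{cor:lazy}
Let Assumption \ref{ass:main} hold, let $\cJ>0$, $n\ge2$ and $C\log n\le d<\infty$. Consider a surrogate in one of the following spaces, assumed to lie in $L^2(\mu_d)$ and to have dimension at most $n$. However its coefficients are chosen, its root mean square error is at least $c(\log n)^{-(m+1/2)p}$.
\begin{enumerate}[(i)]
\item The span of the functions $k(\cdot,\By_i)$ at independent uniform nodes, where $k$ is unchanged when the same coordinate is reflected in both arguments. Examples are Gaussian and Mat\'ern kernels with arbitrary coordinatewise length scales, fixed independently of the nodes.
\item The piecewise polynomials of a given total degree on the Voronoi cells of independent uniform nodes.
\item The span of the constants and the neurons of the last hidden layer of a feedforward network, or the span of its realization and all its derivatives with respect to the weights, at a random initialization. Depth and activation are arbitrary. The distribution of the weights must be invariant under changing the sign of any column of the first weight matrix, as it is in \cite{Sca}.
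\end{enumerate}
\end{corollary}

\begin{proof}
Applying $T_j$ to the space amounts to reflecting the nodes in (i) and (ii), and to changing the sign of the $j$-th column of the first weight matrix in (iii). These operations preserve the distribution, so Theorem \ref{thm:random} applies.
\end{proof}

For comparison, we record that networks with free weights converge algebraically. The proof combines the usual emulation of polynomials \cite{SZ} with the mapping back from the reference configuration, as in the two-step surrogates of \cite{Colombo}. We do not optimize the exponent.

\begin{proposition}\label{prop:relu}
Under Assumption \ref{ass:main}, there is $C$ such that, for every finite $d$ and every $\eps\in(0,\frac12)$, some ReLU network with at most $\eps^{-C}$ nonzero weights approximates $q$ on $\cP_d$ with uniform error at most $\eps$.
\end{proposition}

\begin{proof}
It suffices to reach an error $O(\eps)$ for small $\eps$. Let $h_l$ be the hat functions of a uniform grid $(t_l)$ of $I$ with about $1/\eps$ nodes, and let $\tilde\tau$ be $\tau$ truncated after $\lceil1/\eps\rceil$ variables. Since $w$ is uniformly Lipschitz in $t$, \eqref{eq:weps} gives
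\[
u(\By;\Bx_0)=\sum_lw_\eps(\By,t_l)\,h_l(\tilde\tau(\By))+O(\eps).
\]
The functions $h_l(\tilde\tau)$ are ReLU networks. With $N=|\Lambda_0|\le\eps^{-C}$, each $w_\eps(\cdot,t_l)$ has at most $N$ monomials, of degree less than $N$. Its Legendre coefficients are bounded, so its monomial coefficients are at most $C^N$ in modulus. A product of two bounded numbers is emulated to accuracy $\delta$ with $O(\log(1/\delta))$ weights \cite[Prop.~3]{Yar}. Taking for $\log(1/\delta)$ a large multiple of $N+\log(1/\eps)$, we emulate the real and imaginary parts of the sum to accuracy $\eps$, with a size polynomial in $N$ and $1/\eps$. Finally, $F$ is Lipschitz on a fixed square, where it is approximated to accuracy $\eps$ with $O(\eps^{-2}\log(1/\eps))$ weights \cite[Thm.~1]{Yar}.
\end{proof}

\subsection{Comments on the results}\label{ssec:comments}

Assuming $\cJ>0$, we go through the aspects that \cite{Sca} examines experimentally for networks.

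\begin{itemize}
\item \textsl{Dimensionality}: for $d=\infty$, the number of terms needed for accuracy $\eps$ satisfies
\[
\log n\sim A^\ast\Big(\frac{\cJ^2}{(2m+1)\pi\eps^2}\Big)^{\frac1{(2m+1)p}}\qquad(\eps\to0).
\]
The reason is that resolving the kink at scale $1/\Omega$ makes about $\Omega^{1/p}$ variables interact. A faster decay $p$ or a smaller amplitude $\beta$ delays this effect but does not remove it. For $p=3$ and $m=1$ the rate is $(\log n)^{-9/2}$, which over a moderate range of $n$ is hard to tell from an algebraic one.
\item \textsl{Modeling parameters}: the contrast, the wavenumbers and the source enter the limit only through $m$ and $\cJ$. We make no claim about how large $n$ must be, in terms of these parameters, for the limit to be accurate.
\item \textsl{Number and location of the points}: the angle $\varphi_0$ enters $A^\ast$ through $M$, which takes one common value for all irrational $\varphi_0/\pi$. For a fixed number $N_p$ of points, a common index set and the Euclidean norm, the squares of the limits in Theorem \ref{thm:exact} add up. The lower bound holds componentwise, and for the upper bound one joins $N_p$ sets of size $\lfloor n/N_p\rfloor$.
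\item \textsl{Limitations}: the decays $p=1$ and $p=2$, which are also tested in \cite{Sca}, are not covered. The lower bounds do not concern methods that use $\tau$ as a coordinate or that learn it. Nor do they concern general low-rank formats: $E_\omega$ is itself a product of complex factors, so the restriction to real factors matters. Proposition \ref{prop:relu} asserts the existence of a network and says nothing about training.
\end{itemize}

\section{Conclusions}

For point values that are crossed by an interface with Fourier decay $p>2$, and whose jump does not vanish, we have found the exact asymptotic error of the best Legendre, ANOVA and reflection-invariant approximations in high dimension. It is a constant multiple of $(\log n)^{-3p/2}$, or of $(\log n)^{-5p/2}$ if only the wavenumber jumps. Stable adaptivity with real tensor products does not change this order. The advantage of deep networks suggested in \cite{Sca} is therefore exponential at the level of approximation. It cannot be extended to the same networks with frozen hidden layers, or to their linearization at a symmetric initialization.

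\end{document}
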